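# The Transfer Spectrum of Low-Degree Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the target $Q$ be a log-concave distribution on $\mathbb R^n$ and let the source $P$ satisfy $\|dP/dQ\|_\infty\le B$. Kalavasis, Zadik and Zampetakis showed that the mean square of a degree-$d$ polynomial grows by at most a factor $O_d(B^{2d})$ in passing from $P$ to $Q$. We ask *how many* polynomials lose this much.

Our main result bounds every eigenvalue of the transfer inequality. The answer is a staircase: about $n^{d-s}$ directions lose the factor $B^{2s}$. The constants depend only on $d$, and for *every* log-concave target a single truncation attains all the steps.

We give two applications. First, the large-sample risk of polynomial regression under the worst such shift is proportional to $(n+B^2)^d$, whereas the worst-case inequality gives $n^dB^{2d}$. For $B=o(\sqrt n)$ the shift costs only a factor $1+o(1)$. Second, a few target samples lower the exponent: for $B^2\ge n$, each factor $n$ in their number removes a factor $B^2$. The proofs combine needle decomposition with a pointwise bound on polynomials under log-concave measures, which we obtain by stochastic localization.

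## 1. Introduction

In transfer learning, a regressor is fitted on data from a *source* distribution $P$ and evaluated on a *target* distribution $Q$. A change of measure compares the two errors when $dQ/dP$ is bounded. It says nothing when the source misses part of the target, as happens under truncation.

Kalavasis, Zadik and Zampetakis [KZZ24] observed that for polynomials it suffices to bound the inverse ratio. If $Q$ is log-concave and $\|dP/dQ\|_\infty\le B$, then every polynomial $f$ of degree at most $d$ satisfies
$$\mathbb E_Q f^2\le C_d\,B^{2d}\;\mathbb E_P f^2. \tag{1.1}$$
The exponent is optimal: take $f=x_1^d$ and a source supported on a thin slab around $\{x_1=0\}$.

However, this example is one direction in a space of dimension about $n^d$. Label noise spreads the error of an estimator over all directions, and a small number of bad directions could be repaired with a little target data. Inequality (1.1) sees neither effect. This leads to our question:

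> *How many polynomials pay the worst-case transfer coefficient, and what do the others pay?*

### 1.1. Summary of Contributions

**A Universal Staircase.** On a thin slab, the multiples of $x_1^j$ typically lose a factor $B^{2j}$, and they form a space of dimension about $n^{d-j}$. We show that no source is substantially worse, whatever the log-concave target.

**Informal Theorem 1** (see Theorem 2.2). *Let $Q$ be log-concave, $\|dP/dQ\|_\infty\le B$ and $0\le j<d$. On a subspace of codimension $O_d(n^{d-j-1}\log^{2d}(eB))$, polynomials of degree at most $d$ satisfy*
$$\mathbb E_Q f^2\le C_d\,B^{2j}\;\mathbb E_P f^2 .$$
*Conversely, every log-concave $Q$ has a truncation $P$ of mass $1/B$ for which, for every $j$, the reverse inequality holds up to a constant on a subspace of dimension $\Omega_d(n^{d-j})$.*

In particular, only $\mathrm{polylog}(B)$ directions can lose more than $C_dB^{2d-2}$, **in any dimension**. We give two applications.

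1. **Regression from a Truncated Source.** With $N\to\infty$ source samples and noise variance $\sigma^2$, the worst-case target risk has order $\sigma^2(n+B^2)^d/N$ for every log-concave target. Observing an arbitrary set of mass $\omega(n^{-1/2})$ is as good as observing the whole population, up to a factor $1+o(1)$ (Corollary 3.1).
2. **The Value of Target Samples.** For $B^2\ge n$, about $n^{d-j}$ target samples reduce the coefficient in (1.1) to $B^{2j}$, and this is optimal (Corollary 3.2).

**A Pointwise Bound.** A general log-concave measure has no explicit orthogonal polynomials, and it may be concentrated near an algebraic hypersurface. The following estimate takes the place of explicit formulas.

**Informal Theorem 2** (see Theorem 2.3). *If $Q$ is isotropic and log-concave, then $f(x)^2\le C_d(n+|x|^2)^d\,\mathbb E_Qf^2$ for every $f$ of degree at most $d$ and every $x\in\mathbb R^n$, inside or outside the support of $Q$.*

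**Techniques.** We decompose $P$ and $Q$ into one-dimensional needles, using the same decomposition for all polynomials. Informal Theorem 2 implies that the coefficient of $t^s$ along the needles defines a quadratic form of trace $O(n^{d-s})$. Hence most polynomials have low effective degree along the needles, and a one-dimensional inequality concludes the argument. To prove Informal Theorem 2, we show that the leading form of a polynomial of small norm nearly vanishes on the directions that stochastic localization makes almost Gaussian. This property survives differentiation, which forces the form to be small.

### 1.2. Related Work

**Polynomial Transfer.** Inequality (1.1) comes from the Carbery–Wright inequality [CW01], which is also a basic tool in truncated statistics [DGTZ18]. Wei, Zampetakis and Sous [WZS26] identify the best constant in (1.1) with the largest generalized eigenvalue of two moment matrices, and compute it for low-dimensional data. The sum of these eigenvalues is known to govern well-specified regression under covariate shift; see, e.g., [GTF+24]. The value of target data in classification is studied in [HK19]. We know of no earlier bound on the remaining eigenvalues that improves on (1.1) for general log-concave targets.

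**Anti-Concentration.** Localization proofs of Remez-type inequalities for a single polynomial appear in [CW01, NSV02]. Kosov and Zhukova [KZ26] treat polynomial maps into $\mathbb R^k$. They study the whole pushforward, and their exponents deteriorate as $k$ grows, whereas ours improve. Glazer and Mikulincer [GM22, GM26] bound the variance of a polynomial from below by the Euclidean norm of its leading coefficients, for product measures and certain symmetric measures. They show that such a bound fails for the Euclidean ball. Our Proposition 5.1 uses a weaker norm and holds for all isotropic log-concave measures.

**Log-Concave Measures.** We use the Kannan–Lovász–Simonovits (KLS) theorem, proved by Bizeul, Klartag and Lehec [BKL26] from a criterion of Song and Zhang; see also [BK26]. Lemma 5.3 adapts the moment-map argument of Chen and Klartag [CK26]; see also [Let26]. Up to scaling, the flow in Lemma 5.5 is the linearization of the parallel coupling of Klartag and Lehec [KL25].

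### 1.3. Overview

Section 2 states the main results and Section 3 the applications. Section 4 proves the staircase and Section 5 the pointwise bound. The proofs for the applications are in Appendix A.

## 2. The Transfer Spectrum for Log-Concave Targets

### 2.1. Notation & Definitions

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$ on $\mathbb R^n$. Write $D_j=\dim\mathcal P_j=\binom{n+j}{j}$ and $D=D_d$. The letters $C,c$ denote positive constants that **depend only on $d\ge1$** and may change from line to line. We write $\asymp$ for equality up to such constants.

Log-concave distributions are assumed to have densities. *Isotropic* means centered with identity covariance. We write $Q_S$ for $Q$ conditioned on $S$, and $\mathcal S_B(Q)$ for the set of distributions $P$ with $\|dP/dQ\|_\infty\le B$.

**Definition 2.1.** The *transfer spectrum* $\lambda_1\ge\dots\ge\lambda_D$ of $(P,Q)$ consists of the eigenvalues of the form $\mathbb E_Qf^2$ relative to the form $\mathbb E_Pf^2$ on $\mathcal P_d$:
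$$\lambda_k(P,Q)=\min_{\operatorname{codim}V=k-1}\ \max_{0\ne f\in V}\frac{\mathbb E_Qf^2}{\mathbb E_Pf^2}=\max_{\dim V=k}\ \min_{0\ne f\in V}\frac{\mathbb E_Qf^2}{\mathbb E_Pf^2}.$$

We fix an eigenbasis $\Phi=(\phi_1,\dots,\phi_D)$, so that $\mathbb E_Q\phi_k\phi_l=\delta_{kl}$ and $\mathbb E_P\phi_k\phi_l=\delta_{kl}/\lambda_k$. The spectrum is invariant under affine changes of variables. Inequality (1.1) says that $\lambda_1\le CB^{2d}$.

### 2.2. Main Inequality

**Theorem 2.2** (The Transfer Staircase). *Let $Q$ be log-concave on $\mathbb R^n$ and let $B\ge1$.*

1. *For every $P\in\mathcal S_B(Q)$ and $1\le k\le D$,*
$$\lambda_k(P,Q)\le C+C\sum_{s=1}^dB^{2s}\exp\Big(-c\Big(\frac{k}{n^{d-s}}\Big)^{1/(2s)}\Big). \tag{2.1}$$
2. *There is a set $S$ with $Q(S)=1/B$ such that $\lambda_k(Q_S,Q)\ge cB^{2s}$ whenever $0\le s\le d$ and $k\le\lceil D_{d-s}/2\rceil$.*

Together, the two parts give, for every log-concave $Q$ and $0\le j<d$,
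$$\sup_{P\in\mathcal S_B(Q)}\lambda_k(P,Q)\asymp B^{2j}\qquad\text{when}\quad Cn^{d-j-1}\log^{2d}(eB)\le k\le cn^{d-j}.$$

As in [KZZ24], other targets can be reached through a log-concave measure $\mu$ that dominates both $P$ and $Q$. Indeed, $\lambda_k(P,Q)\le\|dQ/d\mu\|_\infty\,\lambda_k(P,\mu)$.

The main ingredient of the upper bound is the following.

**Theorem 2.3** (Pointwise Bound). *If $Q$ is isotropic and log-concave, then*
$$f(x)^2\le C\,(n+|x|^2)^d\;\mathbb E_Qf^2\qquad\text{for all }f\in\mathcal P_d,\ x\in\mathbb R^n .$$

Equivalently, $|\Phi(x)|^2\le C(n+|x|^2)^d$. The factor $n^d$ is necessary, since $\mathbb E_Q|\Phi|^2=D$. The factor $|x|^{2d}$ is necessary for powers of linear forms.

## 3. Applications

### 3.1. Regression from a Truncated Source

Suppose we observe $y_i=f^\star(x_i)+\mathcal N(0,\sigma^2)$ for $i\le N$, with independent noise, i.i.d. covariates $x_i\sim P$, and $f^\star\in\mathcal P_d$. Given the covariates, the least squares estimator has expected target error
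$$\frac{\sigma^2}{N}\operatorname{tr}\widehat\Sigma^{-1},\qquad \widehat\Sigma=\frac1N\sum_{i\le N}\Phi(x_i)\Phi(x_i)^\top ,$$
and it is classical that this is minimax for the given design. By the law of large numbers, $\operatorname{tr}\widehat\Sigma^{-1}$ converges almost surely to $\mathcal R(P,Q):=\sum_k\lambda_k$ as $N\to\infty$. Without a shift, $\mathcal R(Q,Q)=D$. Inequality (1.1) gives $\mathcal R(P,Q)\le CB^{2d}D$.

**Corollary 3.1** (The Price of the Shift). *For every log-concave $Q$ and every $B\ge1$,*
$$\sup_{P\in\mathcal S_B(Q)}\mathcal R(P,Q)\asymp(n+B^2)^d .$$
*If $B^2\le n$, then every $P\in\mathcal S_B(Q)$ satisfies*
$$\Big|\frac{\mathcal R(P,Q)}{D}-1\Big|\le C\Big(\frac{B^2}{n}+\frac{\log^d(eB)}{\sqrt n}\Big).$$

Thus the shift starts to matter at $B\asymp\sqrt n$, for all degrees and all log-concave targets.

### 3.2. The Value of Target Samples

Suppose now that the error $f=\hat f-f^\star$ can also be evaluated on $m$ target samples, where $m$ may be far smaller than $D$.

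**Corollary 3.2** (Transfer with Few Target Samples). *Let $Q$ be log-concave, $P\in\mathcal S_B(Q)$, $0\le j<d$ and $m\ge Cn^{d-j-1}\log^{2d}(eB)$. With probability at least $1-e^{-m/32}$ over i.i.d. points $x_1,\dots,x_m\sim Q$, all $f\in\mathcal P_d$ satisfy*
$$\mathbb E_Qf^2\le C\,\frac{n^{d-j}(n+B^2)^j}{m}\;\mathbb E_Pf^2+\frac Cm\sum_{i=1}^mf(x_i)^2 .$$
*Conversely, let $P$ be the source from Theorem 2.2(2). For any $m<D_{d-j}/2$ points, some nonzero $f\in\mathcal P_d$ vanishes at all of them and has $\mathbb E_Qf^2\ge cB^{2j}\,\mathbb E_Pf^2$.*

When $C\log^{2d}(eB)\le n\le B^2$, the best coefficient with $cn^{d-j}$ target samples therefore has order $B^{2j}$. Taking $j=d-1$ shows that, for $B^2\geq n$, already $\mathrm{polylog}(B)$ target samples replace $B^{2d}$ by $nB^{2d-2}$.

## 4. Proof of the Transfer Staircase

We use three known results.

**Proposition 4.1** ([CW01, Theorem 8]). *There is $\kappa=\kappa(d)>0$ such that $Q(|f|\ge2\kappa\|f\|_{L^2(Q)})\ge3/4$ for all log-concave $Q$ and all $f\in\mathcal P_d$.*

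**Proposition 4.2** (KLS; [BKL26, Theorem 1.1]). *There is a universal constant $C_{\rm P}$ such that $\operatorname{Var}_Qu\le C_{\rm P}\,\mathbb E_Q|\nabla u|^2$ for all isotropic log-concave $Q$ and all locally Lipschitz $u\in L^2(Q)$.*

A Poincaré inequality implies exponential concentration. So each centered moment of a 1-Lipschitz function is bounded by a constant that depends only on its order.

**Proposition 4.3** (Needle Decomposition; [Kla17, Theorems 1.2 and 1.5]). *Let $Q$ have a smooth positive log-concave density on $\mathbb R^n$, and let $h$ be bounded with $\mathbb E_Qh=1$. There are a 1-Lipschitz function $u$ and a random probability measure $Q_\ell$, with $Q=\mathbb E_\ell Q_\ell$, such that almost surely:*

- *$\mathbb E_{Q_\ell}h=1$;*
- *$Q_\ell$ is a point mass, or a log-concave measure on an interval of a line along which $u$ is affine with slope one.*

### 4.1. A One-Dimensional Inequality

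The next lemma says that a polynomial can lose the factor $B^{2s}$ only if its coefficients of order at least $s$ are substantial.

**Lemma 4.4.** *Let $\nu$ be isotropic and log-concave on $\mathbb R$, let $\pi\in\mathcal S_B(\nu)$, and let $0<\rho_1\le\dots\le\rho_d$. Every $g(t)=\sum_{s=0}^da_st^s$ satisfies*
$$\mathbb E_\nu g^2\le\Lambda\,\mathbb E_\pi g^2+C\sum_{s=1}^d\rho_s^{2s}a_s^2,\qquad\text{where }\ \Lambda=C+C\sum_{s=1}^dB^{2s}e^{-c\rho_s}.$$

*Proof.* Let $g\neq0$ have degree $q$ and complex roots $r_1,\dots,r_q$, ordered by increasing modulus. Normalize so that $|a_q|\prod_i(1+|r_i|)=1$. Then $\sum_s|a_s|\le1$, so $\mathbb E_\nu g^2\le C$. It suffices to bound one of the two terms on the right from below by a constant.

*Case 1: $\rho:=\rho_s\ge\max(1,|r_s|)$ for some $1\le s\le q$.* Write $g(\rho t)=G_1(t)G_2(t)$ with $G_1(t)=\prod_{i\le s}(t-r_i/\rho)$. The sum of the absolute values of the coefficients of $G_2$ is at least its Mahler measure, which equals
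$$|a_q|\prod_{i\le q}\max(\rho,|r_i|)\ge2^{-d}.$$
On the other hand, $G_2$ is the quotient in the long division of $\sum_{i\ge s}a_i\rho^it^i$ by $G_1$, and $G_1$ is monic with coefficients bounded by $2^d$. Hence $\sum_{i\ge s}|a_i|\rho^i\ge c$. Since $\rho\le\rho_i$ for $i\ge s$, we get $\sum_{i\geq1}\rho_i^{2i}a_i^2\ge c$.

*Case 2: otherwise.* Now $|r_s|\ge\rho_s-1$ for all $s\le q$. The density of $\nu$ is at most $Ce^{-c|t|}$. So, for $r\in\mathbb C$ and $\varepsilon\le1/4$,
$$\pi\big(|t-r|\le\varepsilon(1+|r|)\big)\le CB\varepsilon\,e^{-c_0|r|},$$
with a universal $c_0>0$. Take $\varepsilon_i=c\min(1,e^{c_0|r_i|}/B)$, with $c$ small enough that the probability for $(r_i,\varepsilon_i)$ is at most $1/(2d)$. With $\pi$-probability at least $1/2$,
$$|g(t)|=\prod_i\frac{|t-r_i|}{1+|r_i|}\ge\prod_i\varepsilon_i .$$
If $e^{c_0|r_i|}\ge B$ for all $i$, the product is at least $c$. Otherwise let $s$ be the last index with $e^{c_0|r_s|}<B$. The product is then at least $cB^{-s}e^{c_0|r_s|}\ge cB^{-s}e^{c_0\rho_s}$. In both cases $\Lambda\,\mathbb E_\pi g^2\ge c$. ∎

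### 4.2. The Proof of Theorem 2.2(1)

Convolving $P$ and $Q$ with the same small Gaussian preserves the hypotheses and changes the moments by an arbitrarily small amount. So we may assume that $Q$ is isotropic with a smooth positive density.

Apply Proposition 4.3 with $h=dP/dQ$. Then $P_\ell=hQ_\ell$ belongs to $\mathcal S_B(Q_\ell)$, and $P=\mathbb E_\ell P_\ell$. Let $b_\ell$, $\theta_\ell$ and $\sigma_\ell^2$ be the mean, unit direction and variance of $Q_\ell$. For $f\in\mathcal P_d$ write
$$f(b_\ell+t\sigma_\ell\theta_\ell)=\sum_{s=0}^da_s(f,\ell)\,t^s,\qquad a_s(f,\ell)=\frac{\sigma_\ell^s}{s!}\,\partial^s_{\theta_\ell}f(b_\ell).$$
We claim that
$$\sum_{i=1}^D\mathbb E_\ell\,a_s(\phi_i,\ell)^2\le Cn^{d-s}\qquad(1\le s\le d). \tag{4.1}$$

Fix a point $b$ and a unit vector $\theta$, and put $R=(n+|b|^2)^{1/2}$. If $\mathbb E_Qf^2=1$, Theorem 2.3 bounds the univariate polynomial $t\mapsto f(b+tR\theta)$ by $CR^d$ on $[-1,1]$. Hence $|\partial_\theta^sf(b)|\le CR^{d-s}$. Taking the supremum over such $f$ gives $\sum_i|\partial^s_\theta\phi_i(b)|^2\le CR^{2(d-s)}$. So the left side of (4.1) is at most
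$$C\,\big(\mathbb E_\ell\sigma_\ell^{4s}\big)^{1/2}\big(\mathbb E_\ell(n+|b_\ell|^2)^{2(d-s)}\big)^{1/2}.$$
Since $\sigma_\ell^2=\operatorname{Var}_{Q_\ell}u$, Jensen's inequality and Proposition 4.2 give
$$\mathbb E_\ell\sigma_\ell^{4s}\le\mathbb E_Q|u-\mathbb E_Qu|^{4s}\le C,\qquad \mathbb E_\ell(n+|b_\ell|^2)^{2(d-s)}\le\mathbb E_Q(n+|x|^2)^{2(d-s)}\le Cn^{2(d-s)}.$$
This proves (4.1).

For a small constant $\eta>0$, set
$$\rho_s=\eta\Big(\frac k{(2n)^{d-s}}\Big)^{1/(2s)}=\eta\sqrt{2n}\,\Big(\frac k{(2n)^d}\Big)^{1/(2s)}.$$
These numbers are nondecreasing in $s$, because $k\le D\le(2n)^d$. Apply Lemma 4.4 to $\phi_1,\dots,\phi_k$ on each needle; on point masses the inequality is trivial. Averaging over $\ell$, summing, and using (4.1), we obtain
$$k\le\Lambda\sum_{i\le k}\frac1{\lambda_i}+C\sum_{s=1}^d\rho_s^{2s}n^{d-s}\le\frac{\Lambda k}{\lambda_k}+C\eta^2k .$$
Choosing $\eta$ with $C\eta^2\le1/2$ gives $\lambda_k\le2\Lambda$, which is (2.1). ∎

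### 4.3. The Proof of Theorem 2.2(2)

We always have $\lambda_k\ge1/B$, so we may assume $B\ge2$. Take $Q$ isotropic. Let $\Gamma_j(x)$ be the sum of the squares of an $L^2(Q)$-orthonormal basis of $\mathcal P_j$, so that $\mathbb E_Q\Gamma_j=D_j$. By Markov's inequality, the set
$$E=\{x:\ |x_1|\le2,\ \ \Gamma_j(x)\le4(d+1)D_j\ \text{ for }0\le j\le d\}$$
has mass at least $1/2$. Divide $[-2,2]$ into $\lfloor B/2\rfloor$ equal intervals. For one of them, say $I$, the set $E\cap\{x_1\in I\}$ contains a set $S$ of mass $1/B$. Let $P=Q_S$ and $a\in I$. Then $|x_1-a|\le16/B$ on $S$.

On $\mathcal P_{d-s}$, the form $\mathbb E_Pg^2$ has trace $\mathbb E_P\Gamma_{d-s}\le4(d+1)D_{d-s}$ relative to $\mathbb E_Qg^2$. So $\mathbb E_Pg^2\le8(d+1)\mathbb E_Qg^2$ on a subspace of dimension at least $\lceil D_{d-s}/2\rceil$. For $g$ in this subspace, $f=(x_1-a)^sg$ satisfies $\mathbb E_Pf^2\le CB^{-2s}\mathbb E_Qg^2$. Proposition 4.1, applied to $g$ and to $x_1-a$, gives $\mathbb E_Qf^2\ge c\,\mathbb E_Qg^2$. The max-min formula completes the proof. ∎

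## 5. Proof of the Pointwise Bound

We derive Theorem 2.3 from a bound on leading forms.

**Proposition 5.1.** *Let $\mu$ be isotropic and log-concave, let $f\in\mathcal P_d$, and let $f_d$ be the homogeneous part of $f$ of degree $d$. Then*
$$\max_{|v|\le1}|f_d(v)|\le C\|f\|_{L^2(\mu)}.$$

### 5.1. The Proof of Theorem 2.3

Let $Q$ have density $e^{-V}$, and put $V_0=\mathbb E_QV$ and $g=\big(1-\frac{V-V_0}{4n}\big)_+$. The varentropy bound $\operatorname{Var}_QV\le n$ (see [FMW16]) shows that $|V-V_0|\le2\sqrt n$ with probability at least $3/4$. On this event $g^{4n}\ge e^{V_0-V-1}$, while $g^{4n}\le e^{V_0-V}$ everywhere.

Let $X'$ have density proportional to $g^{4n}$. By the above, its law belongs to $\mathcal S_4(Q)$. So its mean $b$ satisfies $|b|\le2$. Its one-dimensional marginals have densities bounded by a universal constant, so $\operatorname{Cov}X'\succeq cI$.

Let $R$ be an independent Gamma variable with shape and rate both equal to $5n+1$. The vector $(R,R(X'-b))$ has density proportional to
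$$e^{-(5n+1)r}\,\big(r\,g(b+y/r)\big)^{4n}.$$
This is log-concave, because $g$ is concave on its support. The covariance is block diagonal and dominates $c\operatorname{diag}(1/n,I)$.

The polynomial $F(r,y)=r^df(b+y/r)$ is homogeneous of degree $d$. Its mean square is $\mathbb ER^{2d}\,\mathbb Ef(X')^2\le C\,\mathbb E_Qf^2$. Proposition 5.1, applied in isotropic coordinates, gives
$$F(r,y)^2\le C(nr^2+|y|^2)^d\,\mathbb E_Qf^2 .$$
Take $(r,y)=(1,x-b)$. ∎

### 5.2. Two Lemmas on Strongly Log-Concave Measures

Call a distribution *regular* if it has density $e^{-V}$ on a bounded open convex set, with $V$ convex and smooth near the closure of that set. It is *$t$-strongly log-concave* if $\nabla^2V\succeq tI$.

We use Caffarelli's theorem [Caf00]: if $\nabla^2\psi\preceq\beta I$ on $\mathbb R^n$, then the Brenier map from the density $e^{-\psi}$ to a 1-strongly log-concave distribution is $\sqrt\beta$-Lipschitz.

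The first lemma controls $f_d$ in the directions of almost maximal variance. It combines an argument from [DF17] with displacement convexity [McC97].

**Lemma 5.2.** *Let $\nu$ be regular and 1-strongly log-concave, with covariance $K$. Let $f\in\mathcal P_d$ have $|f_d|\le1$ on the unit ball. Then, for $|v|\le1$,*
$$|f_d(v)|\le C\|f\|_{L^2(\nu)}+C\sqrt{v^\top(I-K)v}.$$

*Proof.* Let $G$ be standard Gaussian, with density $\gamma$. Let $\Psi$ be the Brenier map from $\gamma$ to $\nu$ and let $J=\nabla\Psi$, so that $0\prec J\preceq I$. The Gaussian Poincaré inequality gives $v^\top Kv\le\mathbb E|Jv|^2\le\mathbb E\,v^\top Jv$. Hence
$$\mathbb E|v-J(G)v|^2\le\mathbb E\,v^\top(I-J)v\le v^\top(I-K)v .$$
Put $Z=\Psi(G+v)-\Psi(G)=\int_0^1J(G+rv)v\,dr$. Then $|Z|\le1$. A Gaussian change of measure and Cauchy–Schwarz give $\mathbb E|Z-v|\le(e\,v^\top(I-K)v)^{1/2}$. By polarization, $f_d$ is $C$-Lipschitz on the unit ball. So it remains to bound $\mathbb E|f_d(Z)|$.

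For $r\in[0,1]$ let $\Psi_r(y)=(1-r)\Psi(y)+r\Psi(y+v)$. This map is injective, being the gradient of a strictly convex function. By the Monge–Ampère equation and the log-concavity of $e^{-V}$ and of the determinant,
$$e^{-V(\Psi_r(y))}\det\nabla\Psi_r(y)\ge\gamma(y)^{1-r}\gamma(y+v)^r .$$
Therefore $\mathbb E_\nu f^2\ge\mathbb E[f(\Psi_r(G))^2e^{-rG\cdot v-r|v|^2/2}]$. By Cauchy–Schwarz, $\mathbb E|f(\Psi_r(G))|\le\sqrt e\,\|f\|_{L^2(\nu)}$.

Finally, $f_d(Z)$ is the coefficient of $r^d$ in $f(\Psi_r(G))$. Hence $|f_d(Z)|\le C\int_0^1|f(\Psi_r(G))|\,dr$. ∎

In the second lemma, the exact value 2 of the constant is essential.

**Lemma 5.3.** *Let $\nu$ be regular, centered and $t$-strongly log-concave, with covariance $A$. Put $H[w]=\mathbb E_\nu[(w\cdot x)\,xx^\top]$. Then*
$$\operatorname{tr}\big(H[w]A^{-1}H[w]\big)\le2\Big(\frac{w^\top Aw}t-|Aw|^2\Big).$$

*Proof.* By scaling, take $t=1$. By [CEK15, Kla14], there is a smooth convex $\psi$ on $\mathbb R^n$ such that $\nabla\psi$ pushes the probability density $e^{-\psi}$ forward to $\nu$, and $\tau=\nabla^2\psi$ is positive definite and bounded. For $\beta=\sup\|\tau\|_{\rm op}$, Caffarelli's theorem gives $\beta\le\sqrt\beta$. Hence $\tau\preceq I$, as observed in [Fat19].

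Expectations in this proof are under $e^{-\psi}$. Integration by parts gives $\mathbb E\tau=A$.

The operator $\mathcal Lh=\operatorname{tr}(\tau^{-1}\nabla^2h)-\nabla V(\nabla\psi)\cdot\nabla h$ is symmetric, with Dirichlet form $\mathbb E\langle\tau^{-1}\nabla h,\nabla h\rangle$. Put $h=w^\top\tau w$ and $\tau_w=\partial_w\tau$. Differentiating $\log\det\tau=V(\nabla\psi)-\psi$ twice in the direction $w$ gives
$$\mathcal Lh+h=\operatorname{tr}\big((\tau^{-1}\tau_w)^2\big)+\langle\nabla^2V(\nabla\psi)\,\tau w,\tau w\rangle .$$

We integrate this against $\chi(\psi/k)$, where $\chi$ is a smooth cutoff equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. The function $\mathcal L\psi$ is bounded, and
$$\mathbb E\big[\langle\tau^{-1}\nabla\psi,\nabla\psi\rangle1_{\psi<2k}\big]=\mathbb E\big[(2k-\psi)_+\mathcal L\psi\big]=O(k).$$
So $\mathbb E|\mathcal L\chi(\psi/k)|\to0$ as $k\to\infty$. Since $h$ is bounded, Fatou's lemma yields
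$$\mathbb E\operatorname{tr}\big((\tau^{-1}\tau_w)^2\big)+\mathbb E|\tau w|^2\le w^\top Aw. \tag{5.1}$$

Let $W=\mathbb E|\tau w|^2-|Aw|^2$, the total variance of $\tau w$. The Brascamp–Lieb inequality, applied to each coordinate, and the bound $\tau^{-1}\succeq I$ give
$$W\le\mathbb E\operatorname{tr}(\tau_w\tau^{-1}\tau_w)\le\mathbb E\operatorname{tr}\big((\tau^{-1}\tau_w)^2\big).$$
With (5.1), this gives $2W\le w^\top Aw-|Aw|^2$.

By (5.1), $\tau_w$ is square integrable. Integration by parts then shows that $\mathbb E[(\tau w)\nabla\psi^\top]=\mathbb E\tau_w$, which is symmetric. Another integration by parts gives
$$H[w]=\mathbb E[(\tau w)\nabla\psi^\top+\nabla\psi\,(\tau w)^\top]=2\,\mathbb E[(\tau w)\nabla\psi^\top].$$
The coordinates of $A^{-1/2}\nabla\psi$ are centered and orthonormal. By Bessel's inequality, $\|H[w]A^{-1/2}\|_{\rm HS}^2\le4W$, which proves the lemma. ∎

### 5.3. Stochastic Localization

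Let $\mu$ be regular and isotropic. Let $X\sim\mu$ and $Y_t=tX+W_t$, where $W_t$ is an independent Brownian motion, and let $(\mathcal F_t)$ be the filtration of $Y$. We recall some standard facts [Eld13]; see [BiK25, Section 2].

The conditional law $\mu_t$ of $X$ given $\mathcal F_t$ depends only on $Y_t$. It is regular and $t$-strongly log-concave, and $\mathbb E\mu_t=\mu$. Its covariance $A_t$ satisfies $0\prec A_t\preceq I/t$ and
$$dA_t=\sum_iH_t[e_i]\,d\beta_{i,t}-A_t^2\,dt ,$$
where $\beta$ is an $(\mathcal F_t)$-Brownian motion and $H_t$ is the centered third moment of $\mu_t$. The $H_t$ are bounded, since $\mu$ has bounded support. Set
$$K_t=tA_t,\qquad M_t=I-K_t,\qquad|v|_t=\sqrt{v^\top M_tv}.$$
Then
$$dK_t=d(\text{martingale})+K_tM_t\,\frac{dt}t. \tag{5.2}$$

The next two lemmas give rates that exactly balance. In a fixed direction, $K_t^{-1}$ grows at most like $t$. In the other direction, any vector can be moved toward the kernel of $M_t$ so that the squared distance still to be travelled after time $t$ is integrable in $t$.

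**Lemma 5.4.** *For every unit vector $\theta$ and every $\varepsilon\in(0,1]$ there is a random vector $z$ with*
$$\mathbb E|z-\theta|^2\le C\varepsilon,\qquad\mathbb E\,z^\top K_t^{-1}z\le Ct/\varepsilon^2\quad\text{for all }t\ge\varepsilon .$$

*Proof.* Let $g\in L^2(\mu)$ be centered. By Proposition 4.2 and duality, there is a vector field $Z_g$ with $\mathbb E_\mu|Z_g|^2\le C_{\rm P}\mathbb E_\mu g^2$ and $\mathbb E_\mu[g\varphi]=\mathbb E_\mu[Z_g\cdot\nabla\varphi]$ for smooth $\varphi$.

Write $Y=Y_\varepsilon=\varepsilon X+\sqrt\varepsilon\,G$ and $\zeta_g=g(X)-\sqrt\varepsilon\,Z_g(X)\cdot G$. For smooth $\varphi(x,y)$ with compact support in $y$, Gaussian integration by parts gives
$$\mathbb E[\zeta_g\,\varphi(X,Y)]=\mathbb E[Z_g(X)\cdot\nabla_x\varphi(X,Y)]. \tag{5.3}$$
Taking $\varphi=\varphi(y)$ shows that $\mathbb E[\zeta_g\mid Y]=0$. Hence
$$\mathbb E\big(\mathbb E[g(X)\mid Y]\big)^2\le\varepsilon\,C_{\rm P}\,\mathbb E_\mu g^2. \tag{5.4}$$

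Now let $g(x)=\theta\cdot x$ and $z=\mathbb E[Z_g(X)\mid Y]$. Linear test functions show that $\mathbb EZ_g=\theta$. Applying (5.4) to the coordinates of $Z_g-\theta$ gives the first claim.

Let $a(y)=\mathbb E[X\mid Y=y]$. Taking $\varphi=w(y)\cdot(x-a(y))$ in (5.3) shows that $z=\mathbb E[\zeta_g\,(X-a(Y))\mid Y]$. By Bessel's inequality, conditionally on $Y$,
$$\mathbb E\,z^\top A_\varepsilon^{-1}z\le\mathbb E\zeta_g^2\le1+C_{\rm P}.$$

For $t\ge\varepsilon$ put $w_t=A_t^{-1}z$. By Itô's formula and Lemma 5.3, the drift of $z^\top A_t^{-1}z$ is
$$|z|^2+\operatorname{tr}\big(H_t[w_t]A_t^{-1}H_t[w_t]\big)\le\frac2t\,z^\top A_t^{-1}z-|z|^2 .$$
So $t^{-2}z^\top A_t^{-1}z$ is a nonnegative local supermartingale, and hence a supermartingale. This gives the second claim. ∎

**Lemma 5.5.** *Let $T\ge1$, and let $v$ be $\mathcal F_T$-measurable with $|v|\le1$. Define $u_t$ for $t\ge T$ by $u_T=v$ and $\dot u_t=-M_tu_t/t$. Then*
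$$|u_t|\le1,\qquad\mathbb E|u_t|_t^2\le T/t,\qquad\mathbb E|u_t-v|\le\mathbb E|v|_T .$$
*Moreover, there is a deterministic function $\omega$ with $\int_T^\infty\omega^2\,dt\le4T$ such that $\mathbb E|u_r-u_t|^2\le\omega(t)^2$ for all $r\ge t\ge T$.*

*Proof.* The norm $|u_t|$ is nonincreasing, since $M_t\succeq0$. By (5.2), the drift of $t\,u_t^\top M_tu_t$ is
$$u_t^\top(M_t-K_tM_t-2M_t^2)u_t=-|M_tu_t|^2.$$
Thus
$$\mathbb E\Big[\,t\,|u_t|_t^2+\int_T^t|M_su_s|^2\,ds\ \Big|\ \mathcal F_T\Big]=T\,|v|_T^2\le T .$$
This gives the second bound. The third follows from $|u_t-v|\le\int_T^t|M_su_s|\,ds/s$ and Cauchy–Schwarz, conditionally on $\mathcal F_T$.

Finally, take $\omega(t)=\int_t^\infty\|M_su_s\|_{L^2}\,ds/s$. Minkowski's inequality gives $\|u_r-u_t\|_{L^2}\le\omega(t)$. Hardy's inequality gives $\int_T^\infty\omega^2\,dt\le4\int_T^\infty\mathbb E|M_su_s|^2\,ds\le4T$. ∎

### 5.4. The Proof of Proposition 5.1

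By convolving with a small Gaussian, restricting to a large ball and renormalizing, it suffices to treat regular $\mu$.

Suppose the proposition fails. Then there is a sequence of triples $(\mu,f,\theta)$, in varying dimensions, with $|\theta|=1$ and
$$|f_d(\theta)|=\max_{|v|\le1}|f_d(v)|=1,\qquad\|f\|_{L^2(\mu)}\to0 .$$
Let $p_j=\partial_\theta^jf_d$. By polarization, these homogeneous polynomials and their first two derivatives are bounded by $C$ on the unit ball. Fix $L=L(d)$ larger than their Lipschitz constants there and than the constant in Lemma 5.2. Define
$$\Delta_T(p)=\max_{|v|\le1}\big(|p(v)|-L|v|_T\big).$$
Note that $0\le\Delta_T(p_j)\le C$. We prove by induction on $j$ that, along the sequence,
$$\mathbb E\,\Delta_T(p_j)\to0\qquad\text{for every fixed }T\ge1. \tag{5.5}$$
For $j=d$ this is a contradiction, because $p_d$ is the constant $\pm d!$.

**Base case.** Apply Lemma 5.2 to $\mu_T$ dilated by $\sqrt T$ and to the polynomial $T^{d/2}f(\cdot/\sqrt T)$. This gives $\Delta_T(p_0)\le CT^{d/2}\|f\|_{L^2(\mu_T)}$. The expectation is at most $CT^{d/2}\|f\|_{L^2(\mu)}\to0$.

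**Inductive step.** Assume (5.5) for $p=p_j$ with $j<d$, and fix $T$. Let $v$ be an $\mathcal F_T$-measurable maximizer for $\Delta_T(\partial_\theta p)$, and let $u_t,\omega$ be given by Lemma 5.5. Fix $t\ge T$ and put $\xi=\nabla p(u_t)$, so that $|\xi|\le C$. By the choice of $L$ and Lemma 5.5,
$$\mathbb E\,\Delta_T(\partial_\theta p)\le\mathbb E|\theta\cdot\xi|+L\,\mathbb E\big(|u_t-v|-|v|_T\big)\le\mathbb E|\theta\cdot\xi| .$$
We replace $\theta$ by the vector $z$ of Lemma 5.4 and apply Cauchy–Schwarz:
$$\mathbb E\,\Delta_T(\partial_\theta p)\le C\sqrt\varepsilon+\frac C\varepsilon\big(t\;\mathbb E\,\xi^\top K_t\xi\big)^{1/2}. \tag{5.6}$$

For $r\ge t$ let $b(r)=\mathbb E\,\xi^\top K_rM_r\xi\ge0$. Since $\xi$ is $\mathcal F_t$-measurable, (5.2) gives
$$\mathbb E\,\xi^\top K_t\xi\le\mathbb E\,\xi^\top K_r\xi,\qquad\int_t^\infty b(r)\,\frac{dr}r\le C. \tag{5.7}$$
Put $w=K_r\xi$. Then $|w|^2\le\xi\cdot w$ and $\mathbb E|w|_r^2\le b(r)$. We have
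$$\xi\cdot w\le\nabla p(u_r)\cdot w+C|u_r-u_t||w|\le\nabla p(u_r)\cdot w+C|u_r-u_t|^2+\tfrac12\,\xi\cdot w .$$
The number $\nabla p(u_r)\cdot w$ is a coefficient of the univariate polynomial $y\mapsto p(u_r+yw)$. By homogeneity and the definition of $\Delta_r$,
$$|\nabla p(u_r)\cdot w|\le C\max_{|y|\le1}|p(u_r+yw)|\le C\big(\Delta_r(p)+|u_r|_r+|w|_r\big).$$
Taking expectations, we obtain for every $r\ge t$
$$\mathbb E\,\xi^\top K_t\xi\le C\Big(\omega(t)^2+\mathbb E\Delta_r(p)+\sqrt{T/r}+\sqrt{b(r)}\Big). \tag{5.8}$$

Let $R>1$ and $U\ge RT$. Since $\int_T^\infty\omega^2\le4T$, we can choose $t\in[T,RT]$ with $t\,\omega(t)^2\le4T/\log R$. Average (5.8) over $r\in[U,U^2]$ with respect to $dr/(r\log U)$, and use (5.7):
$$t\;\mathbb E\,\xi^\top K_t\xi\le\frac{CT}{\log R}+CRT\Big(\frac1{\log U}\int_U^{U^2}\mathbb E\Delta_r(p)\,\frac{dr}r+\sqrt{\frac TU}+\frac1{\sqrt{\log U}}\Big).$$
For fixed $U$, the integral tends to zero along the sequence, by the inductive hypothesis and dominated convergence. Insert this bound into (5.6) and take the upper limit along the sequence. Then let $U\to\infty$, $R\to\infty$ and $\varepsilon\to0$, in this order. This proves (5.5) for $p_{j+1}$. ∎

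## 6. Conclusion

For every log-concave target, the worst-case coefficient $B^{2d}$ is paid by very few polynomials, and the worst transfer spectrum is essentially that of a thin slab. We leave three questions open.

1. Our upper and lower bounds locate the edges of the steps up to a factor $\mathrm{polylog}(B)$. For $j\ge1$, does $\lambda_k\le CB^{2j}$ hold as soon as $k\ge Cn^{d-j-1}$?
2. Proposition 5.1 is proved by contradiction, so our constants are not explicit in $d$. Can they be taken to be $d^{O(d)}$, as in (1.1)?
3. On the Boolean hypercube, [KZZ24] need an influence condition because some polynomials do not transfer at all. What is the transfer spectrum of a seen set of given mass?

## Appendix A. Deferred Proofs

Both proofs use the integral comparison
$$\sum_{k\ge1}\exp\big(-c(k/M)^{1/(2s)}\big)\le CM\qquad(M\geq1,\ 1\le s\le d). \tag{A.1}$$

### A.1. The Proof of Corollary 3.1

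By (2.1) and (A.1), there is a constant $C_0\ge1$ with
$$\sum_k(\lambda_k-C_0)_+\le C\sum_{s=1}^dn^{d-s}B^{2s}. \tag{A.2}$$
Since $D\asymp n^d$, this gives $\mathcal R\le C(n+B^2)^d$. The matching lower bound is Theorem 2.2(2) with $s=0$ and $s=d$.

Now let $B^2\le n$. The right side of (A.2) is then at most $CDB^2/n$. We have $|\lambda-1|\le C_0|1-1/\lambda|+(\lambda-C_0)_+$, so it remains to bound $\sum_k|1-1/\lambda_k|$.

In the setting of Section 4.2, draw a needle $\ell$, and then $X\sim Q_\ell$ and $X'\sim P_\ell$. The needle parameter satisfies $P_\ell(|t|>r)\le CBe^{-cr}$, so its moment of order $2d$ is at most $C\log^{2d}(eB)$. The same holds under $Q_\ell$. By (4.1),
$$\delta^2:=\mathbb E|\Phi(X)-\Phi(X')|^2\le Cn^{d-1}\log^{2d}(eB)\le CD .$$
By Cauchy–Schwarz,
$$\sum_k\Big|1-\frac1{\lambda_k}\Big|=\sum_k\big|\mathbb E[\phi_k(X)^2-\phi_k(X')^2]\big|\le\delta\,(2\sqrt D+\delta)\le CD\,\frac{\log^d(eB)}{\sqrt n}.\qquad∎$$

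### A.2. The Proof of Corollary 3.2

We use the small-ball method [Men15]. Tail sums of eigenvalues play a similar role in [KU21].

Let $\kappa$ be as in Proposition 4.1 and put $k_0=\kappa^2m/1024$. For $k>k_0$ and $s>j$, the assumption on $m$ ensures that half of the exponent in (2.1) cancels $B^{2s}$. So (A.1) gives
$$\sum_{k>k_0}\lambda_k\le Cn^{d-j}(n+B^2)^j=:k_0\Lambda ,\qquad\text{and hence}\qquad\sum_k\frac{\lambda_k}{\lambda_k+\Lambda}\le2k_0 .$$

Let $\mathcal G=\{f\in\mathcal P_d:\mathbb E_Qf^2=1,\ \Lambda\,\mathbb E_Pf^2\le1\}$. The desired inequality is immediate for unit-norm polynomials outside $\mathcal G$. Every $f=\sum_k\alpha_k\phi_k\in\mathcal G$ has $\sum_k\alpha_k^2(1+\Lambda/\lambda_k)\le2$. For independent random signs $\epsilon_i$, Cauchy–Schwarz gives
$$\mathbb E\sup_{f\in\mathcal G}\frac1m\sum_i\epsilon_if(x_i)\le\Big(\frac2m\sum_k\frac{\lambda_k}{\lambda_k+\Lambda}\Big)^{1/2}\le\frac\kappa{16}.$$

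Let $\chi$ be $(1/\kappa)$-Lipschitz with $1_{|y|\ge2\kappa}\le\chi(y)\le1_{|y|\ge\kappa}$. By symmetrization and contraction,
$$\mathbb E\sup_{f\in\mathcal G}\Big(\mathbb E_Q\chi(f)-\frac1m\sum_i\chi(f(x_i))\Big)\le\frac18 .$$
By the bounded differences inequality, the supremum is at most $1/4$ with probability at least $1-e^{-m/32}$. On this event, Proposition 4.1 shows that every $f\in\mathcal G$ has $|f(x_i)|\ge\kappa$ for at least half of the indices. By homogeneity, all $f\in\mathcal P_d$ then satisfy
$$\mathbb E_Qf^2\le\Lambda\,\mathbb E_Pf^2+\frac2{\kappa^2m}\sum_if(x_i)^2 .$$

For the converse, Theorem 2.2(2) provides a subspace of dimension greater than $m$ on which $\mathbb E_Qf^2\ge cB^{2j}\mathbb E_Pf^2$. It contains a nonzero polynomial that vanishes at the $m$ given points. ∎
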